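# A short proof of rapid mixing for Bayesian learning of sparse equivalence classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Chang proved that RW-GES, a random walk Metropolis–Hastings sampler on Markov equivalence classes of sparse Gaussian DAG models, mixes rapidly in high dimensions. Their proof combines weighted multicommodity flows, a combinatorial analysis of degree constraints, Chickering's solution of Meek's conjecture, and a theory of add-delete-swap variable selection. We prove the same bound under weaker assumptions and without these tools. First, the spectral gap estimate follows from one triangle inequality. Second, the sparsity assumption forces the covariance matrix to split into small blocks, inside which the degree constraints never bind. Third, a short sorting argument replaces Meek's conjecture. Fourth, the strong beta-min condition bounds every nonzero partial correlation from below, so scalar tail bounds suffice. Neither swap moves nor eigenvalue conditions are needed.

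*Keywords:* covered edge reversal; greedy equivalence search; Metropolis–Hastings; partial correlation; rapid mixing; spectral gap.

## 1 Introduction

### 1.1 Sampling equivalence classes of Gaussian DAG models

Two directed acyclic graphs (DAGs) are Markov equivalent if they encode the same conditional independence relations. Gaussian observational data cannot tell such DAGs apart, so it is natural to place a posterior distribution on equivalence classes and explore it with a Markov chain. Even under degree constraints, the number of classes is enormous. One would like to know when the chain nevertheless converges in time polynomial in the sample size $n$ and the number of variables $p$.

Zhou and Chang [18] gave such conditions for their sampler RW-GES, which adds, deletes or swaps an edge in some member of the current class. When node degrees are at most $t_0\log_2p$, their main theorem [18, Theorem 6] bounds the mixing time, with probability at least $1-3/p$, by
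$$C\,t_0\,p^{t_0+2}(\log p)\log(4/\pi_{\min}).$$
Here $\pi_{\min}$ is the smallest posterior probability. This paper gives a short proof of that theorem.

### 1.2 Earlier work

The general strategy goes back to Yang, Wainwright and Jordan [17], who studied variable selection. One shows that each wrong model has a much more probable neighbor and deduces a spectral gap. They used canonical paths for the second step, and [18] obtained a sharper bound from weighted flows. Chang and Zhou [2] developed this theory further, using path methods for random walk samplers and both paths and drift conditions for informed samplers. They take unimodality as a hypothesis. For the posterior considered here, the only verification of it that we know is in [18].

That verification relies on Meek's conjecture, which Chickering [4] proved to establish the consistency of greedy equivalence search (GES). Chickering's theorem also underlies the analysis of order-based searches [1, 6, 14]. Peña [12] corrected algorithms of Matzkevich and Abramson that turn a DAG into its minimal independence map (I-map) for a prescribed ordering by exchanging adjacent nodes. He also extended Meek's conjecture to chain graphs [13]. Our sorting argument uses the same elementary operation but runs from the I-map toward the true DAG.

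On the statistical side, we follow Nandy, Hauser and Maathuis [11] in reading Gaussian score differences as sample partial correlations. Controlling these uniformly over small conditioning sets is the approach of Kalisch and Bühlmann [5].

### 1.3 Overview of the paper

We keep the three-step plan of [18] and change the argument in each step.

Section 2 bounds the spectral gap under unimodality. If $g$ sends each state to a much better neighbor, then composition with $g$ contracts the $L^2$ norm of functions that vanish at the mode. A Poincaré inequality follows at once. This replaces the path and flow constructions of [18, Supplement B].

Section 3 shows that every wrong class can be corrected by one addition or deletion. The theorem of [18] assumes that the minimal I-maps for *all* orderings have degree at most $d^*$. Lemma 2 shows that the variables then form independent blocks of size at most $d^*+1$. An edge between blocks can always be deleted, and a DAG without such edges satisfies the degree constraints automatically. This removes the pigeonhole lemma [18, Lemma 2] and the analysis of swaps. Lemma 3 takes the place of Meek's conjecture.

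Section 4 shows that every such correction raises the posterior substantially. A squared partial correlation is the product of two regression coefficients, and the strong beta-min condition controls both. This replaces the variable selection theory and random matrix estimates in [18, Supplements E and F].

The main result is Theorem 4 in Section 5, and Section 6 discusses its scope. Complete proofs are in Supplements A–D. They use no result of [18]. The external inputs are the standard spectral bound (1), three classical facts about DAGs (F1)–(F3), and normal and chi-square tail bounds.

## 2 A mixing time bound for unimodal targets

### 2.1 Setup

Let $\mathbf P$ be a transition matrix on a finite set $\Theta$, reversible with respect to a distribution $\pi>0$. Put $\mathbf P_{\rm lazy}=(\mathbf P+\mathbf I)/2$ and $\pi_{\min}=\min_\theta\pi(\theta)$. The mixing time $T_{\rm mix}(\mathbf P_{\rm lazy})$ is the least $s$ such that $\|\mathbf P^s_{\rm lazy}(\theta,\cdot)-\pi\|_{\rm TV}\le1/4$ for all $\theta$. Define
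$$\mathcal D(f)=\sum_{\{\theta,\theta'\}}\pi(\theta)\mathbf P(\theta,\theta')\{f(\theta)-f(\theta')\}^2,\qquad \mathrm{Gap}(\mathbf P)=\min_{f\text{ nonconstant}}\frac{\mathcal D(f)}{\mathrm{Var}_\pi(f)},$$
where the sum runs over unordered pairs. The standard spectral bound [8, Chapters 12–13] is
$$\|\mathbf P^s_{\rm lazy}(\theta,\cdot)-\pi\|_{\rm TV}\le\tfrac12\,\pi_{\min}^{-1/2}\,e^{-s\,\mathrm{Gap}(\mathbf P)/2}.\tag{1}$$

### 2.2 A contraction argument

We use the following form of the unimodality condition of [17, 18].

**Condition 1.** There are a state $\theta^*$, a map $g\colon\Theta\to\Theta$ fixing $\theta^*$, and constants $R>M\ge1$ such that:

(i) each state has at most $M$ preimages in $\Theta\setminus\{\theta^*\}$;

(ii) $\pi(g(\theta))\ge R\,\pi(\theta)$ and $\mathbf P(\theta,g(\theta))\ge1/M$ for all $\theta\ne\theta^*$.

**Theorem 1.** *Under Condition 1,*
$$\pi(\theta^*)\ge1-M/R,\qquad \mathrm{Gap}(\mathbf P)\ge\big(1-\sqrt{M/R}\big)^2/M.$$
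*If $R\ge4M$, then $T_{\rm mix}(\mathbf P_{\rm lazy})\le5M\log(4/\pi_{\min})$.*

*Proof.* See Supplement A. ∎

*Remark 1.* The proof centers a function at its value at $\theta^*$ rather than at its mean. This device is familiar from discrete Hardy inequalities [10].

## 3 The RW-GES sampler and its correcting moves

### 3.1 Notation and terminology

All DAGs have node set $[p]=\{1,\dots,p\}$. We write $\mathrm{Pa}_j(G)$ for the parent set of $j$ and $[G]$ for the equivalence class of $G$. For a permutation $\sigma$, let $A_\sigma(j)$ be the set of nodes listed before $j$. We call $\sigma$ an *ordering* of $G$ if $\mathrm{Pa}_j(G)\subseteq A_\sigma(j)$ for all $j$.

A *v-structure* is a configuration $a\to k\leftarrow b$ with $a,b$ nonadjacent. An edge $i\to j$ is *covered* if $\mathrm{Pa}_j=\mathrm{Pa}_i\cup\{i\}$. The *moral graph* of a DAG is formed by joining any two nodes with a common child and dropping directions. The set $\mathrm{An}(T)$ consists of $T$ and its ancestors. We use three classical facts.

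- **(F1)** Two DAGs are equivalent if and only if their skeletons and v-structures agree [15].
- **(F2)** Two DAGs are equivalent if and only if a sequence of covered edge reversals leads from one to the other [3].
- **(F3)** Distinct $i,j\in T$ are d-connected given $T\setminus\{i,j\}$ if and only if the moral graph of the DAG induced on $\mathrm{An}(T)$ has a path from $i$ to $j$ with no interior node in $T$ [7].

Throughout, $\Sigma^*$ is positive definite and $\mathsf X\sim N_p(0,\Sigma^*)$ is perfectly Markovian with respect to a DAG $G^*$. Thus the partial correlation $\rho_{ij|S}$ of $\mathsf X_i$ and $\mathsf X_j$ given $\mathsf X_S$ vanishes exactly when $S$ d-separates $i$ and $j$ in $G^*$. Put $\mathcal E^*=[G^*]$. From now on, ancestors and descendants refer to $G^*$.

The coefficient of $\mathsf X_i$ in the population regression of $\mathsf X_j$ on $\mathsf X_{S\cup\{i\}}$ is
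$$\beta_{ij|S}=\rho_{ij|S}\sqrt{\omega_{j|S}/\omega_{i|S}},\qquad\text{where }\ \omega_{j|S}=\mathrm{Var}(\mathsf X_j\mid\mathsf X_S).\tag{2}$$
Let column $j$ of the matrix $B^*_\sigma$ hold the coefficients of the regression of $\mathsf X_j$ on $\mathsf X_{A_\sigma(j)}$, padded with zeros. The *minimal I-map* $G^*_\sigma$ has the edge $i\to j$ exactly when $(B^*_\sigma)_{ij}\neq0$. Equivalently, $i\in A_\sigma(j)$ and $\rho_{ij|A_\sigma(j)\setminus\{i\}}\ne0$. As in [18], let $d^*$ be the largest degree (parents plus children) of any node in any $G^*_\sigma$.

### 3.2 The search space and the sampler

Fix integers $d_{\rm in},d_{\rm out}\ge1$ and put $d=d_{\rm in}+d_{\rm out}$. Let $\mathcal G$ be the set of DAGs with in-degrees at most $d_{\rm in}$ and out-degrees at most $d_{\rm out}$. The state space is $\mathcal C=\{[G]:G\in\mathcal G\}$.

A *move* changes one parent set by adding, deleting or replacing one element, subject to acyclicity. A replacement is called a swap. Let $\mathcal N(\mathcal E)$ be the set of classes reached by one move from some member of $\mathcal E$. This relation is symmetric. Given a target $\pi_n$ on $\mathcal C$, RW-GES proposes a uniform element of $\mathcal N(\mathcal E)$ and rejects it if it lies outside $\mathcal C$. Its transition probabilities are
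$$\mathbf P(\mathcal E,\mathcal E')=\min\left\{\frac1{|\mathcal N(\mathcal E)|},\ \frac{\pi_n(\mathcal E')}{\pi_n(\mathcal E)\,|\mathcal N(\mathcal E')|}\right\},\qquad\mathcal E'\in\mathcal N(\mathcal E)\cap\mathcal C,\tag{3}$$
with the remaining mass on $\mathcal E$. Everything below also holds if proposals are drawn from $\mathcal N(\mathcal E)\cap\mathcal C$.

**Lemma 1.** *Every $\mathcal E\in\mathcal C$ satisfies $|\mathcal N(\mathcal E)|\le(d+1)2^dp^2$.*

*Proof.* See Supplement B.1, which condenses the counting argument of [18, Lemma 1]. ∎

### 3.3 Two structural lemmas

Each lemma is suggested by a small example.

*Example 1.* Let $G^*$ be the path $1\to2\to\cdots\to p$ and let $\sigma=(1,p,p-1,\dots,2)$. In $G^*_\sigma$, node $1$ is a parent of every other node. So $d^*=p-1$, although no node of $G^*$ has more than two neighbors.

Only connectedness matters here. Let $\Gamma$ be the undirected graph joining $i\ne j$ when $\Sigma^*_{ij}\ne0$, and call its connected components *blocks*. Different blocks are independent, so
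$$\rho_{ij|S}=0\ \text{ for all }S\text{ whenever $i$ and $j$ lie in different blocks.}\tag{4}$$

**Lemma 2.** *Every block has at most $d^*+1$ nodes.*

*Proof.* See Supplement B.2. ∎

*Example 2.* Let $G^*$ be $1\to3\leftarrow2$ and let $\sigma=(3,1,2)$, so that $G^*_\sigma$ is complete. Find the first node that is preceded by one of its descendants, and move it one place to the left. Doing this twice gives $(1,3,2)$ and then $(1,2,3)$. Each step reverses a covered edge, and afterwards the edge $1\to2$ can be deleted.

This rule works for every DAG. We measure its progress by
$$\Phi(\sigma)=\sum_{r=1}^p\big|\mathrm{An}(\{\sigma(1),\dots,\sigma(r)\})\big|.$$

**Lemma 3.** *If $\sigma$ is an ordering of $G^*$, then $G^*_\sigma=G^*$. Otherwise, $\sigma$ has consecutive entries $k,j$ such that exchanging them strictly decreases $\Phi$, and the edge $k\to j$ is either absent from $G^*_\sigma$ or covered in it.*

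*Proof.* See Supplement B.3. ∎

### 3.4 Existence of correcting moves

**Definition 1.** Let $G,G'\in\mathcal G$ differ by the presence of one edge $i\to j$, and let $S$ be the parent set of $j$ in the sparser DAG. The move from $G$ to $G'$ is a *correction* if it adds the edge and $\rho_{ij|S}\ne0$, or deletes the edge and $\rho_{ij|S}=0$.

**Theorem 2.** *Suppose $d^*\le\min\{d_{\rm in},d_{\rm out}\}$. Then $\mathcal E^*\in\mathcal C$, and every other class in $\mathcal C$ has a member that admits a correction.*

*Proof.* See Supplement B.4. ∎

## 4 High-dimensional behavior of the empirical Bayes score

### 4.1 The posterior distribution

Let $X$ be an $n\times p$ matrix whose rows are independent copies of $\mathsf X$. Write $\mathrm{RSS}_j(S)$ for the residual sum of squares when column $X_j$ is regressed on the columns $X_S$. The model of [18] has hyperparameters $\alpha\in(0,1)$, $\gamma,c_1>0$ and $\kappa,c_2\ge0$. Put
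$$\lambda=\log\big(c_1p^{c_2}\sqrt{1+\alpha/\gamma}\big),\qquad m=(\alpha n+\kappa)/2.$$
The posterior on $\mathcal C$ is $\pi_n([G])\propto e^{\psi(G)}$, where
$$\psi(G)=\sum_{j=1}^p\psi_j(\mathrm{Pa}_j(G)),\qquad\psi_j(S)=-\lambda|S|-m\log\mathrm{RSS}_j(S).$$

Let $\hat\rho_{ij|S}$ be the cosine of the angle between the residuals of $X_i$ and $X_j$ on $X_S$. Then
$$\Delta_{ij|S}:=\psi_j(S\cup\{i\})-\psi_j(S)=-\lambda-m\log(1-\hat\rho_{ij|S}^{\,2})$$
is symmetric in $i$ and $j$. Reversing a covered edge $i\to j$ with $\mathrm{Pa}_i=S$ changes $\psi$ by $\Delta_{ji|S}-\Delta_{ij|S}=0$. By (F2), $\psi$ is constant on classes, so $\pi_n$ is well defined.

### 4.2 High-dimensional assumptions

As in [18], $p=p(n)\to\infty$. All quantities may depend on $n$, except two constants $t_0>0$ and $t>t_0+3$. We assume the following.

- **(H1)** $d^*\le\min\{d_{\rm in},d_{\rm out}\}$ and $d_{\rm in}+d_{\rm out}\le t_0\log_2p$.
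- **(H2)** $d_{\rm in}\log p=o(n)$.
- **(H3)** $\kappa\le n$, $\ 1\le c_1\sqrt{1+\alpha/\gamma}\le p$, and $c_2\ge(\alpha+1)(4d_{\rm in}+6)+t$.
- **(H4)** For every $\sigma$, each nonzero entry $b$ of $B^*_\sigma$ satisfies $b^2\ge20\eta^2$, where $\eta=\sqrt{c_2\log p/(\alpha n)}$.

*Remark 2.* The hypotheses of [18, Theorems 5 and 6] imply (H1)–(H4). Assumptions (H2), (H3) and the second half of (H1) appear there unchanged. The first half of (H1) follows from their conditions $d^*\le d_{\rm in}$ and $d^*d_{\rm in}+1\le d_{\rm out}$. Their strong beta-min condition is (H4) with $20\eta^2$ replaced by the larger threshold
$$5(C_\beta+4c_2)\,\frac{\overline\nu^{\,2}\log p}{\alpha\,\underline\nu^2\,n},$$
where $C_\beta>0$, and $\underline\nu\le\overline\nu$ bound the spectrum of $\Sigma^*$. We make no other use of their eigenvalue assumption (A1), and no use of their in-degree assumption (A4.2).

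### 4.3 Consistency of correcting moves

The strong beta-min condition implies strong faithfulness with no loss in the constant.

**Lemma 4.** *Under (H4), every nonzero partial correlation satisfies $\rho_{ij|S}^2\ge20\eta^2$.*

*Proof.* See Supplement C.1. ∎

**Theorem 3.** *Assume (H2)–(H4). For all large $n$, with probability at least $1-3/p$, every correction increases $\psi$ by at least $t\log p$.*

*Proof.* See Supplement C.2. ∎

## 5 Rapid mixing of RW-GES

By Remark 2, the next result contains the rapid mixing theorem [18, Theorem 6] and the strong selection consistency theorem [18, Theorem 5].

**Theorem 4.** *Let the rows of $X$ be independent draws from $N_p(0,\Sigma^*)$, a distribution perfectly Markovian with respect to $G^*$. Assume (H1)–(H4), let $\mathbf P$ be the RW-GES transition matrix, and put $\pi_{\min}=\min_{\mathcal E\in\mathcal C}\pi_n(\mathcal E)$. For all large $n$, with probability at least $1-3/p$,*
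$$T_{\rm mix}(\mathbf P_{\rm lazy})\le15\,t_0\,p^{t_0+2}(\log p)\log\frac4{\pi_{\min}}.$$
*On the same event, $\pi_n(\mathcal E^*)\ge1-p^{-(t-t_0-3)}$, and greedy ascent of $\pi_n$ on $(\mathcal C,\mathcal N)$ ends at $\mathcal E^*$ from every starting state.*

*Proof.* See Supplement D.1. ∎

**Corollary 1.** *Let $\nu$ be the ratio of the largest to the smallest eigenvalue of $\Sigma^*$. On the event of Theorem 4,*
$$\log(1/\pi_{\min})\le1+(c_2+1)\,d_{\rm in}\,p\log p+np\log(2\nu).$$
*Hence the mixing time is polynomial in $n$ and $p$ whenever $c_2$ and $\log\nu$ are.*

*Proof.* See Supplement D.2. ∎

*Remark 3.* A correction is never a swap. The proof therefore applies unchanged to the sampler that proposes only additions and deletions.

## 6 Discussion

### 6.1 What the sparsity assumption means

By (4), no $G^*_\sigma$ has an edge between blocks. Together with Lemma 2, this shows that $d^*+1$ is exactly the size of the largest block. The block structure is thus no additional assumption on our part: it is what the bound on $d^*$ in [18] already says. Neither that theorem nor ours covers a large connected sparse DAG.

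We have not reproved the other results of [18]. In particular, their theorem for a known ordering constrains only one minimal I-map. Lemma 2 gives no useful bound in that setting, so our argument does not replace their swap and pigeonhole lemmas there.

### 6.2 Relation to Meek's conjecture

Lemma 3 concerns only d-separation and assumes no sparsity. It also yields Meek's conjecture itself [4, 9]. Recall the standard fact that $G^*_\sigma$ is an I-map of $G^*$ and is contained in every I-map with ordering $\sigma$ (see [12, Section 2]).

Start from any I-map, with ordering $\sigma$, and delete edges until $G^*_\sigma$ is reached. If $\sigma$ is not an ordering of $G^*$, exchange the two nodes given by Lemma 3 and reverse the edge between them if there is one. The result is an I-map whose ordering has smaller $\Phi$. Repeating this reaches $G^*$ by deletions and covered reversals. The argument does not give Chickering's bound on the length of the sequence.

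## Supplementary material

## A Proof of Theorem 1

For any $h\colon\Theta\to[0,\infty)$, Condition 1 gives
$$\sum_{\theta\ne\theta^*}\pi(\theta)h(g(\theta))\le\frac1R\sum_{\theta\ne\theta^*}\pi(g(\theta))h(g(\theta))\le\frac MR\sum_{\theta\in\Theta}\pi(\theta)h(\theta).\tag{A.1}$$
Taking $h\equiv1$ yields $1-\pi(\theta^*)\le M/R$.

Let $\|\cdot\|$ be the norm of $L^2(\pi)$. Adding a constant to $f$ changes neither $\mathcal D(f)$ nor $\mathrm{Var}_\pi(f)$, so assume $f(\theta^*)=0$. Then (A.1) with $h=f^2$ gives $\|f\circ g\|\le\sqrt{M/R}\,\|f\|$.

The pairs $\{\theta,g(\theta)\}$, $\theta\ne\theta^*$, are distinct, because $\theta$ is the less probable element of its pair. Since $\mathbf P(\theta,g(\theta))\ge1/M$, it follows that $\|f-f\circ g\|^2\le M\mathcal D(f)$. By the triangle inequality,
$$\|f\|\le\sqrt{M\mathcal D(f)}+\sqrt{M/R}\,\|f\|.$$
As $\mathrm{Var}_\pi(f)\le\|f\|^2$, this proves the gap bound.

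If $R\ge4M$, the gap is at least $1/(4M)$. Then (1) gives $T_{\rm mix}(\mathbf P_{\rm lazy})\le\lceil4M\log(4/\pi_{\min})\rceil\le5M\log(4/\pi_{\min})$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 1

Suppose a move turns $G\in\mathcal E$ into $G'$ by changing the parent set of $j$ from $S$ to $S'$. We claim that $(\mathcal E,j,S,S')$ determines $[G']$. It determines the skeleton of $G'$ and the v-structures centered at $j$. Now let $k\ne j$, and let $a,b$ be nonadjacent in $G'$.

- If $a,b$ are nonadjacent in $G$, then $a\to k\leftarrow b$ occurs in $G'$ exactly when it is a v-structure of $\mathcal E$.
- Otherwise $\{a,b\}=\{\ell,j\}$ with $\ell\in S\setminus S'$. Then $\ell\to k\leftarrow j$ occurs exactly when $k\notin S$ and $k$ is adjacent to both nodes in the skeleton of $\mathcal E$. Indeed, $\ell\to j\to k$ in $G$ rules out $k\to\ell$.

The claim follows from (F1). The skeleton of $\mathcal E$ has degrees at most $d$, so there are at most $p2^d$ pairs $(j,S)$. Each allows at most $p$ additions or deletions and at most $dp$ swaps. ∎

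### B.2 Proof of Lemma 2

Let $K\subseteq[p]$ induce a connected subgraph $\Gamma[K]$, with $|K|\ge2$, and fix $v\in K$. We claim that some $w\in K\setminus\{v\}$ satisfies
$$\rho_{vw|K\setminus\{v,w\}}\ne0\quad\text{and}\quad\Gamma[K\setminus\{w\}]\text{ is connected.}$$

Let $x$ be column $v$ of the inverse of the principal submatrix $\Sigma^*_{KK}$. Among the nodes with $x_w\ne0$, choose $w$ farthest from $v$ in $\Gamma[K]$.

Suppose $\Gamma[K\setminus\{w\}]$ has a component $C$ that does not contain $v$. Every path in $\Gamma[K]$ from $v$ to $C$ visits $w$, so the nodes of $C$ are farther from $v$ than $w$ is. Hence $x$ vanishes on $C$. Take $u\in C$ adjacent to $w$. Since $u\ne v$ and row $u$ of $\Sigma^*_{KK}$ is supported on $C\cup\{w\}$,
$$0=(\Sigma^*_{KK}\,x)_u=\Sigma^*_{uw}\,x_w\ne0,$$
a contradiction. Thus $w\ne v$ and $\Gamma[K\setminus\{w\}]$ is connected. Finally, $x_w\ne0$ says precisely that $\rho_{vw|K\setminus\{v,w\}}\neq0$. This proves the claim.

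Now start from a block and apply the claim repeatedly, removing $w_1,\dots,w_r$ until only $v$ remains. If $\sigma$ begins with $v,w_r,\dots,w_1$, then $G^*_\sigma$ contains all $r$ edges $v\to w_s$. Therefore $r\le d^*$. ∎

### B.3 Proof of Lemma 3

Suppose $\sigma$ is an ordering of $G^*$. For each $j$, the set $T=A_\sigma(j)\cup\{j\}$ equals $\mathrm{An}(T)$ and contains no child of $j$. By (F3), $\mathrm{Pa}_j(G^*_\sigma)$ is the set of neighbors of $j$ in the moral graph on $T$, which is $\mathrm{Pa}_j(G^*)$.

Otherwise, let $j$ be the first node of $\sigma$ that is preceded by one of its descendants. Let $k$ be the node immediately before $j$, and put $A=A_\sigma(j)$ and $W=\mathrm{An}(A)$. The choice of $j$ has two consequences.

(a) We have $j\in W$, and so $\mathrm{An}(A\cup\{j\})=W$.

(b) Node $k$ has no $G^*$-child in $W$. Otherwise it would have a descendant in $A\setminus\{k\}=A_\sigma(k)$, and $j$ would not be the first such node.

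Exchanging $k$ and $j$ alters only one initial segment of $\sigma$, replacing $A$ by $(A\setminus\{k\})\cup\{j\}$. By (a) and (b), the ancestor set of the new segment lies in $W\setminus\{k\}$. Hence $\Phi$ strictly decreases.

Let $H$ be the moral graph of the subgraph of $G^*$ induced on $W$. Write $a\sim b$ if $H$ has a walk (equivalently, a path) from $a$ to $b$ with no interior node in $A$. By (a), applying (F3) with $T=A\cup\{j\}$ and with $T=A$ involves the same graph $H$. We obtain
$$\mathrm{Pa}_j(G^*_\sigma)=\{i\in A:i\sim j\},\qquad\mathrm{Pa}_k(G^*_\sigma)=\{i\in A\setminus\{k\}:i\sim k\}.$$

Suppose $k\to j$ is an edge of $G^*_\sigma$, so that $k\sim j$. Let $i\in A\setminus\{k\}$.

- If $i\sim j$, joining the two walks at $j\notin A$ shows that $i\sim k$.
- If $i\sim k$, join the two walks at $k$. By (b), the neighbors of $k$ in $H$ are its parents in $G^*$, and these are pairwise adjacent in $H$. So $k$ can be cut out of the joined walk, and $i\sim j$.

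Thus $k\to j$ is covered. ∎

### B.4 Proof of Theorem 2

By Lemma 3, $G^*$ is one of the $G^*_\sigma$, so $G^*\in\mathcal G$. Let $\mathcal E\in\mathcal C$ be a class in which no member admits a correction. We show that $\mathcal E=\mathcal E^*$.

*Step 1: the degree constraints do not bind.* Take $G\in\mathcal E\cap\mathcal G$. By (4), deleting an edge between different blocks would be a correction. So the skeleton of $\mathcal E$ has no such edge. By Lemma 2, every DAG without such edges belongs to $\mathcal G$. This includes all members of $\mathcal E$, and all DAGs obtained from them by adding an edge within a block.

*Step 2: if $G\in\mathcal E$ has ordering $\sigma$, then $G=G^*_\sigma$.* This step adapts the usual GES reasoning [4]. Fix $j$ and let $S=\mathrm{Pa}_j(G)$. For $i\in A_\sigma(j)\setminus S$ we have $\rho_{ij|S}=0$. Otherwise $i$ and $j$ would share a block, and adding $i\to j$ would be a correction by Step 1.

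The residual of $\mathsf X_j$ on $\mathsf X_S$ is therefore uncorrelated with all of $\mathsf X_{A_\sigma(j)}$. So the regressions of $\mathsf X_j$ on $\mathsf X_S$ and on $\mathsf X_{A_\sigma(j)}$ coincide. Each $i\in S$ has a nonzero coefficient, since otherwise deleting $i\to j$ would be a correction by (2). Hence $S=\mathrm{Pa}_j(G^*_\sigma)$.

*Step 3: sorting.* Among all $G\in\mathcal E$ and all orderings $\sigma$ of $G$, choose a pair minimizing $\Phi(\sigma)$. By Step 2, $G=G^*_\sigma$. Suppose $\sigma$ is not an ordering of $G^*$, and obtain $\sigma'$ by exchanging the nodes $k,j$ of Lemma 3.

If $k\to j$ is absent from $G$, then $\sigma'$ is an ordering of $G$. If it is present, it is covered, and by (F2) its reversal gives a member of $\mathcal E$ with ordering $\sigma'$. Either case contradicts minimality, because $\Phi(\sigma')<\Phi(\sigma)$. So $\sigma$ is an ordering of $G^*$, and $G=G^*_\sigma=G^*$. ∎

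## C Proofs for Section 4

### C.1 Proof of Lemma 4

Let $\sigma$ list the elements of $S$ first, then $i$, then $j$. Let $\sigma'$ be $\sigma$ with $i$ and $j$ exchanged. By (2),
$$\rho_{ij|S}^2=\beta_{ij|S}\,\beta_{ji|S}=(B^*_\sigma)_{ij}\,(B^*_{\sigma'})_{ji}.$$
If this product is nonzero, (H4) shows that each factor has absolute value at least $\sqrt{20}\,\eta$. ∎

### C.2 Proof of Theorem 3

*An exact formula.* For $j\notin S$ and $|S|\le d_{\rm in}$, the variable $V_{j|S}=\mathrm{RSS}_j(S)/\omega_{j|S}$ has the $\chi^2_{n-|S|}$ distribution. Take distinct $i,j\notin S$ with $|S|<d_{\rm in}$; every correction involves such a triple. Put $S^+=S\cup\{i\}$ and write the population regression as
$$X_j=X_Sb+\beta_{ij|S}X_i+\sqrt{\omega_{j|S^+}}\;z,$$
where $z\sim N_n(0,I)$ is independent of $X_{S^+}$.

Let $u$ be the least squares residual of $X_i$ on $X_S$. Then $Z_{ij|S}=u^\top z/\|u\|_2$ is standard normal. Moreover,
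$$u^\top X_S=0,\qquad u^\top X_i=\|u\|_2^2=\omega_{i|S}V_{i|S},\qquad \mathrm{RSS}_j(S)-\mathrm{RSS}_j(S^+)=\frac{(u^\top X_j)^2}{\|u\|_2^2}.$$
Consequently,
$$\Delta_{ij|S}=-\lambda+m\log\left\{1+\frac{\big(\tau\sqrt{V_{i|S}}+Z_{ij|S}\big)^2}{V_{j|S^+}}\right\},\qquad\tau=\beta_{ij|S}\sqrt{\frac{\omega_{i|S}}{\omega_{j|S^+}}}.\tag{C.1}$$
By (2), $\tau=\rho_{ij|S}\sqrt{\omega_{j|S}/\omega_{j|S^+}}$. So $\tau=0$ if $\rho_{ij|S}=0$, and always $|\tau|\ge|\rho_{ij|S}|$.

*A union bound.* There are at most $p^{d_{\rm in}+1}$ variables $V$ and at most $p^{d_{\rm in}+1}$ variables $Z$. Let $\mathcal F$ be the event that all of them satisfy
$$3n/4\le V\le5n/4,\qquad Z^2\le2(d_{\rm in}+2)\log p.\tag{C.2}$$
We use the tail bounds [16, Chapter 2]
$$\mathbb P(|Z|>x)\le2e^{-x^2/2}\quad(x>0),\qquad\mathbb P(|\chi^2_N-N|>xN)\le2e^{-Nx^2/8}\quad(0<x<1).$$
For large $n$, all degrees of freedom lie in $[7n/8,n]$. Taking $x=1/8$ in the second bound gives
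$$\mathbb P(\mathcal F^c)\le2p^{d_{\rm in}+1}e^{-n/600}+2/p\le3/p,$$
where the last step holds for large $n$ by (H2).

*The two cases.* By (H3), we have $c_2\log p\le\lambda\le(c_2+1)\log p$ and $\alpha n/2\le m\le n$. On $\mathcal F$, the inequality $c_2-t\ge4d_{\rm in}+6$ gives
$$\frac{Z_{ij|S}^2}{V_{j|S^+}}\le\frac{8(d_{\rm in}+2)\log p}{3n}\le\frac{(c_2-t)\log p}{n}\le\eta^2.$$

If $\rho_{ij|S}=0$, then (C.1) and $\log(1+x)\le x$ yield
$$\Delta_{ij|S}\le-c_2\log p+(c_2-t)\log p=-t\log p.$$

If $\rho_{ij|S}\ne0$, then Lemma 4 gives $\tau^2\ge\rho^2_{ij|S}\ge20\eta^2$, and in particular $\eta^2\le1/20$. Since $V_{i|S}/V_{j|S^+}\ge3/5$, the fraction inside the logarithm in (C.1) is at least $(\sqrt{12}-1)^2\eta^2\ge6\eta^2$. Also $\log(1+6\eta^2)\ge6\eta^2/(1+6\eta^2)\ge4\eta^2$. Therefore
$$\Delta_{ij|S}\ge-(c_2+1)\log p+2\alpha n\eta^2=(c_2-1)\log p\ge t\log p.$$

In both cases, the correction increases $\psi$ by at least $t\log p$. ∎

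## D Proofs for Section 5

### D.1 Proof of Theorem 4

Work on $\mathcal F$, and put $M=(d+1)2^dp^2$ and $R=p^t$. For each $\mathcal E\in\mathcal C\setminus\{\mathcal E^*\}$, Theorem 2 supplies a correction from a member of $\mathcal E$ to some $G'\in\mathcal G$. Set $g(\mathcal E)=[G']\in\mathcal N(\mathcal E)\cap\mathcal C$, and set $g(\mathcal E^*)=\mathcal E^*$.

Theorem 3 gives $\pi_n(g(\mathcal E))\ge R\,\pi_n(\mathcal E)$ for $\mathcal E\neq\mathcal E^*$. Then (3) and Lemma 1 give $\mathbf P(\mathcal E,g(\mathcal E))\ge1/M$. Since $\mathcal N$ is symmetric, each class has at most $M$ preimages other than $\mathcal E^*$. Hence Condition 1 holds.

By (H1),
$$M\le2d\,2^dp^2\le3\,t_0\,p^{t_0+2}\log p,$$
so $4M\le p^{t_0+3}\le R$ for large $n$. Theorem 1 now gives the stated bounds on the mixing time and on $\pi_n(\mathcal E^*)$. Every class other than $\mathcal E^*$ has a strictly better neighbor in the finite set $\mathcal C$, so greedy ascent can stop only at $\mathcal E^*$. ∎

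### D.2 Proof of Corollary 1

Each $\omega_{j|S}$ lies between the extreme eigenvalues of $\Sigma^*$. By (C.2), $\mathrm{RSS}_j(S)/\mathrm{RSS}_j(S')\le2\nu$ whenever $|S|,|S'|\le d_{\rm in}$. Thus every $G\in\mathcal G$ satisfies
$$\psi(G^*)-\psi(G)\le\lambda\,p\,d_{\rm in}+mp\log(2\nu).$$
The result follows from $\pi_n(\mathcal E^*)\ge1-M/R\ge3/4$, $\lambda\le(c_2+1)\log p$ and $m\le n$. ∎
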